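\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rinf}{\hat{R}_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the fast generalization error bound\\
of deep learning without scale invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic aim of the theory of deep learning is to identify what a fast learning rate
depends on. \citet{TH19} showed that, in the kernel framework of \citet{Suzuki18},
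it does not depend on scale invariance of the activation function. Their proof combines
an operator concentration bound with the local Rademacher complexity technique.
We give a short, self-contained proof that needs neither. The nodes of an approximating
network are chosen greedily with the Sherman--Morrison formula, and the estimation error
is bounded by one application of Markov's inequality. The result is also stronger:
widths of six times the degrees of freedom suffice, and the logarithmic factor no longer
involves the norms of the weights. One constant in the original statement is computed
under the tacit assumption that the weight bound is at least one. We show that the
statement is false without this assumption, and we prove it with a corrected constant
in the remaining case.
\end{abstract}

\section{Introduction}

Much of the statistical theory of deep learning asks when the generalization error
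decreases faster than $O(1/\sqrt n)$ in the sample size $n$.
\citet{Suzuki18} studied this question by viewing a deep network as a discretization of
an integral representation. Each layer defines a kernel, and the degree of freedom of
that kernel determines how many nodes the layer needs. That analysis assumes a scale
invariant activation function such as ReLU. \citet{TH19} extended it to all
$1$-Lipschitz activation functions by constraining the $\ell_1$-norm of each row of the
weight matrices.

Both halves of their proof use substantial machinery. The approximation half invokes the
importance sampling theorem of \citet{Bach17}, which rests on a Bernstein inequality for
operators. The estimation half uses covering numbers, Gaussian concentration, two
entropy integrals, two peeling arguments, Talagrand's inequality, symmetrization,
contraction, and the scalar Bernstein inequality.

We replace all of these by two observations. First, the approximation only needs the
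existence of nodes satisfying a \emph{one-sided} operator inequality. Such nodes can be
found one at a time, without sampling or importance weights. Second, the parameter set
is convex, although the function class need not be. Shrinking the parameter set towards
the estimator therefore gives a subset of known volume on which the network is almost
unchanged. A bound on one integral over the parameters then controls the estimator.

The devices we use come from earlier work. The greedy selection is the barrier method of
\citet{BSS12}, run with the lower barrier alone as in \citet{DC23}.
\citet{CNW16} adapted that method to an effective dimension, and \citet{BSU23} obtained
one-sided bounds with equal weights in finite dimension. The closest argument is that of
\citet{CDKU26}, whose upper potential has the same form as our lower one.
For the estimation error, exponential bounds on the excess loss go back to
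\citet{Barron91}, and integrating them against a prior is the PAC-Bayesian method
\citep{Catoni07,Alquier21}. The shrinking argument is borrowed from online learning
\citep{BK99,HAK07}. Related bounds in expectation, based on a single covering number,
are standard \citep[e.g.,][]{SH20}. The network class and the layerwise assembly of the
approximator are those of \citet{TH19}. Our contribution is to put these devices in a
form in which they give the whole theorem in about two pages.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} treats the approximation
error. Section~\ref{sec:4} gives the generalization error bound and deduces the theorem
of \citet{TH19} from it. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:2}

We work in the setting of \citet{TH19}. The observations are
\[
Y_i=f^o(X_i)+\xi_i\qquad(i=1,\dots,n),
\]
where the inputs $X_i\sim P_X$ in $\Rb^{d_x}$ and the errors $\xi_i\sim N(0,\sigma^2)$
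are all independent.

Let $\eta:\Rb\to\Rb$ be the activation function, applied to vectors coordinatewise.
Let $(\Tcal_\ell,\Qcal_\ell)$, $\ell=1,\dots,L+1$, be probability spaces with
$\Tcal_1=\{1,\dots,d_x\}$ and $\Tcal_{L+1}=\{1\}$. Given measurable weights $h^o_\ell$
and biases $b^o_\ell$, start from $\varphi_1(x,j)=x_j$ and define, for
$\tau\in\Tcal_{\ell+1}$,
\[
F^o_\ell(x,\tau)=\int h^o_\ell(\tau,w)\varphi_\ell(x,w)\,\drm\Qcal_\ell(w)+b^o_\ell(\tau),
\qquad
\varphi_{\ell+1}(x,\tau)=\eta(F^o_\ell(x,\tau)).
\]
The true function is $f^o=F^o_L(\cdot,1)$.

For a function of $x$, we write $\|\cdot\|$ for the $L_2(P_X)$-norm and
$\|\cdot\|_\infty$ for the supremum norm on the support of $P_X$. For a matrix,
$\|W\|_\infty=\max_i\sum_j|W_{ij}|$, and for a vector, $\|b\|_{\max}=\max_i|b_i|$.
We put $\log_+x=\max\{1,\log x\}$. For self-adjoint operators, $A\preceq A'$ means that
$A'-A$ is positive semidefinite. The operator $y\mapsto\langle\varphi,y\rangle\varphi$
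is denoted by $\varphi\otimes\varphi$.

\section{Approximation error bound by greedy selection of nodes}\label{sec:3}

For $\ell=2,\dots,L$, the kernel of the $\ell$-th layer is
$\mathrm{k}_\ell(x,x')=\int\varphi_\ell(x,w)\varphi_\ell(x',w)\,\drm\Qcal_\ell(w)$.
Its integral operator on $L_2(P_X)$ and its degree of freedom at level $\lambda>0$ are
\[
T_\ell=\int\varphi_\ell(\cdot,w)\otimes\varphi_\ell(\cdot,w)\,\drm\Qcal_\ell(w),
\qquad
N_\ell(\lambda)=\tr\{T_\ell(T_\ell+\lambda I)^{-1}\}.
\]
The next proposition takes the place of the sampling theorem of \citet{Bach17}.

\begin{proposition}\label{prop:select}
Let $\varphi$ be a bounded measurable map from a probability space $(\Tcal,\Qcal)$ to
$L_2(P_X)$, and let $T=\int\varphi\otimes\varphi\,\drm\Qcal$. Let $\lambda>0$, and let
$m$ be a positive integer with $m\ge6\tr\{T(T+\lambda I)^{-1}\}$.
Then there are $v_1,\dots,v_m\in\Tcal$, not necessarily distinct, such that every
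$h\in L_2(\Qcal)$ admits $\beta\in\Rb^m$ with
\[
\|\beta\|_1\le2\|h\|_{L_2(\Qcal)},\qquad
\Bigl\|\int h\varphi\,\drm\Qcal-\sum_{j=1}^m\beta_j\varphi(v_j)\Bigr\|
\le\sqrt\lambda\,\|h\|_{L_2(\Qcal)}.
\]
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:select}.
\end{proof}

Our assumptions are the three made by \citet{TH19}.

\begin{assumption}\label{as:1}
$\|h^o_\ell(\tau,\cdot)\|_{L_2(\Qcal_\ell)}\le R$ and $|b^o_\ell(\tau)|\le R_b$ for all
$\ell$ and $\tau$.
\end{assumption}
\begin{assumption}\label{as:2}
$|\eta(y)-\eta(y')|\le|y-y'|$ for all $y,y'\in\Rb$.
\end{assumption}
\begin{assumption}\label{as:3}
$\|x\|_{\max}\le D_x$ on the support of $P_X$.
\end{assumption}

Fix $\delta\in(0,1)$ and put $\bar R=2R/\sqrt{1-\delta}$. Fix positive integer widths
$m_2,\dots,m_L$, and let $m_1=d_x$ and $m_{L+1}=1$. Let $\Theta$ be the set of
$\theta=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$ with
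$W^{(\ell)}\in\Rb^{m_{\ell+1}\times m_\ell}$, $b^{(\ell)}\in\Rb^{m_{\ell+1}}$,
$\|W^{(\ell)}\|_\infty\le\bar R$ and $\|b^{(\ell)}\|_{\max}\le R_b$.
The network class is $\Fcal=\{f_\theta:\theta\in\Theta\}$, where
\[
z^{(0)}=x,\qquad a^{(\ell)}=W^{(\ell)}z^{(\ell-1)}+b^{(\ell)},\qquad
z^{(\ell)}=\eta(a^{(\ell)}),\qquad f_\theta(x)=a^{(L)}.
\]
Let $c_\eta=|\eta(0)|$.\footnote{\citet{TH19} write $c_\eta=\eta(0)$, but their proofs
use it as $|\eta(0)|$.} For $\lambda_2,\dots,\lambda_L>0$, define
\begin{gather*}
M=\sum_{\ell=1}^Lm_\ell m_{\ell+1},\qquad
\hat\delta_{1,n}=2R\sum_{\ell=2}^L\bar R^{L-\ell}\sqrt{\lambda_\ell},\\
\Rinf=\bar R^LD_x+(c_\eta+R_b)\sum_{\ell=1}^L\bar R^{L-\ell}.
\end{gather*}
The set $\Theta$ is compact and convex, and its dimension is at most $2M$.

\begin{lemma}\label{lem:bound}
Under Assumptions \ref{as:1} to \ref{as:3}, each $\varphi_\ell$ is bounded on
$\mathrm{supp}(P_X)\times\Tcal_\ell$. Moreover, for all $\theta,\theta'\in\Theta$ and
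$\epsilon\in[0,1]$,
\[
\|f^o\|_\infty\le\Rinf,\qquad\|f_\theta\|_\infty\le\Rinf,\qquad
\|f_{(1-\epsilon)\theta+\epsilon\theta'}-f_\theta\|_\infty\le2\epsilon L\Rinf.
\]
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:bound}.
\end{proof}

\begin{theorem}[Approximation error]\label{thm:approx}
Under Assumptions \ref{as:1} to \ref{as:3}, if $m_\ell\ge6N_\ell(\lambda_\ell)$ for
$\ell=2,\dots,L$, then some $\theta^*\in\Theta$ satisfies
$\|f_{\theta^*}-f^o\|\le\hat\delta_{1,n}/2$.
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:approx}.
\end{proof}

\section{Convergence rate for the empirical risk minimizer}\label{sec:4}

Let $\hat\theta$ be any minimizer of $\sum_i\{Y_i-f_\theta(X_i)\}^2$ over $\Theta$, and
write $\hat f=f_{\hat\theta}$.

\begin{theorem}[Generalization error]\label{thm:main}
Under Assumptions \ref{as:1} to \ref{as:3}, suppose that
$m_\ell\ge6N_\ell(\lambda_\ell)$ for $\ell=2,\dots,L$. For every $r>0$, with
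probability at least $1-e^{-r}$,
\[
\|\hat f-f^o\|^2\le3\hat\delta_{1,n}^2
+300\,\frac{\sigma^2+\Rinf^2}{n}\Bigl\{M\log_+\frac{Ln}{M}+r\Bigr\}.
\]
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:main}.
\end{proof}

For comparison, the main theorem of \citet{TH19} assumes
\begin{equation}\label{eq:width}
m_\ell\ge5N_\ell(\lambda_\ell)\log(32N_\ell(\lambda_\ell)/\delta)\qquad(\ell=2,\dots,L).
\end{equation}
It asserts that, for a universal constant $C$ and all $r>0$ and $\tilde r\in(1,2]$,
\begin{equation}\label{eq:TH}
\|\hat f-f^o\|^2\le C\biggl\{\tilde r\hat\delta_{1,n}^2
+(\sigma^2+\Rinf^2)\hat\delta_{2,n}^2
+\frac{\sigma^2+\Rinf^2}{n}
\Bigl[\log_+\frac{\sqrt n}{\min\{1,\sigma/\Rinf\}}+r\Bigr]\biggr\}
\end{equation}
with probability at least $1-\exp\{-n\hat\delta_{1,n}^2(\tilde r-1)^2/11\}-2e^{-r}$,
where
\begin{align*}
\hat\delta_{2,n}^2&=\frac Mn\log_+\biggl(1+\sqrt{\frac nM}\,
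\frac{\hat G\max\{\bar R,R_b\}}{\min\{\sigma,\Rinf\}}\biggr),\\
\hat G&=L\bar R^{L-1}[D_x+L(c_\eta+R_b)]+\sum_{\ell=1}^L\bar R^{L-\ell}.
\end{align*}
Here $\hat G$ serves as a Lipschitz constant of $\theta\mapsto f_\theta$. The last line
of its derivation bounds lower powers of $\bar R$ by $\bar R^{L-1}$, which presumes
$\bar R\ge1$. For $\bar R<1$ it has to be corrected.

\begin{corollary}[The theorem of Terada and Hirose]\label{cor:TH}
Suppose that Assumptions \ref{as:1} to \ref{as:3} and \eqref{eq:width} hold.
If $\bar R\ge1$, then \eqref{eq:TH} holds with $C=600$ and with probability at least
$1-e^{-r}$. If $\bar R<1$, the same is true once $\bar R$ is replaced by $1$ in the
product $\hat G\max\{\bar R,R_b\}$ inside the logarithm.
\end{corollary}
\begin{proof}
Condition \eqref{eq:width} implies $m_\ell\ge6N_\ell(\lambda_\ell)$. This follows from
$m_\ell\ge1$ if $N_\ell(\lambda_\ell)\le1/6$, and from $5\log(32/6)>6$ otherwise.
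With $\rho=\max\{1,\bar R\}$, the product inside the logarithm is at least
$L\rho^L[D_x+L(c_\eta+R_b)]\ge L\Rinf$. Hence
\[
\frac Mn\log_+\frac{Ln}{M}\le\frac{2M}{n}\log_+\bigl(1+L\sqrt{n/M}\bigr)
\le2\hat\delta_{2,n}^2,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

The following complement is not used in any of the results above. It shows that a
correction for $\bar R<1$ is unavoidable, and that any valid Lipschitz constant can
serve as the correction. In particular, \eqref{eq:TH} holds unchanged whenever the
original $\hat G$ is such a constant.

\begin{proposition}\label{prop:small}
Consider models satisfying Assumptions \ref{as:1} to \ref{as:3} and \eqref{eq:width}.
\begin{itemize}
\item[(a)] If $\bar R<1$ is allowed and $\hat G$ is left uncorrected, then the assertion
\eqref{eq:TH} is false for every universal constant $C$.
\item[(b)] For every $\bar R$, \eqref{eq:TH} holds with a universal $C$ and with
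probability at least $1-e^{-r}$ if $\hat G$ is replaced by any $G>0$ such that, on
$\Theta$,
\[
\|f_\theta-f_{\theta'}\|_\infty\le G\max_\ell
\max\bigl\{\|W^{(\ell)}-W'^{(\ell)}\|_\infty,\ \|b^{(\ell)}-b'^{(\ell)}\|_{\max}\bigr\}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:small}.
\end{proof}

As an example, suppose that the $j$-th eigenvalue of each $T_\ell$ is $O(j^{-1/s})$ with
$s\in(0,1)$, so that $N_\ell(\lambda)=O(\lambda^{-s})$. Take
$\lambda_\ell=(\log n/n)^{1/(1+2s)}$ and the smallest admissible widths. With the model
fixed, Theorem~\ref{thm:main} gives
\[
\|\hat f-f^o\|^2=O_p\bigl((\log n/n)^{1/(1+2s)}\bigr).
\]
This is the rate of \citet{Suzuki18} and \citet{TH19}, with a smaller power of $\log n$.

\section{Conclusion}

The fast rate for deep networks with a general Lipschitz activation function has an
elementary proof. The approximation error is controlled by a one-sided inequality
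obtained from rank-one updates, and the estimation error by the volume of a shrunken
copy of the parameter set. The activation function enters only through the inductions
over layers in Appendices \ref{app:bound} and~\ref{app:approx}. The same argument removes
the logarithm from the width condition and gives explicit constants.

\appendix

\bigskip\noindent
Appendices \ref{app:select} to \ref{app:main} contain the entire proof of
Theorem~\ref{thm:main}. Appendix~\ref{app:small} concerns only the complement on
$\hat G$.

\section{Proof of Proposition~\ref{prop:select}}\label{app:select}

For a bounded positive operator $A$ with bounded inverse, define
\[
\Phi(A)=\tr(TA^{-1})=\int\langle\varphi,A^{-1}\varphi\rangle\,\drm\Qcal.
\]
Call such an operator \emph{good} if $\Phi(A)\le2/3$.

\medskip\noindent{\bf Step 1} (one node):
We show that if $A$ is good, then $A-T/2+\varphi(v)\otimes\varphi(v)$ is good for some
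$v$. The norm of $A^{-1/2}TA^{-1/2}$ is at most its trace, so $T\preceq\frac23A$.
Thus $E=A-T/2$ satisfies $\frac23A\preceq E\preceq A$. It follows that
$A^{-1}\preceq E^{-1}\preceq\frac32A^{-1}$ and $\Phi(E)\le1$.
Put $\Delta=\Phi(E)-\Phi(A)\ge0$. Since $E^{-1}-A^{-1}=\frac12E^{-1}TA^{-1}$ and
$TE^{-1}T\succeq0$,
\begin{align*}
\int\Delta\,(1+\langle\varphi,E^{-1}\varphi\rangle)\,\drm\Qcal
&\le2\Delta=\tr(TE^{-1}TA^{-1})\\
&\le\tr(TE^{-1}TE^{-1})
=\int\langle\varphi,E^{-1}TE^{-1}\varphi\rangle\,\drm\Qcal.
\end{align*}
So at some point $v$ the first integrand is at most the last. For $\psi=\varphi(v)$, the
Sherman--Morrison formula gives
\[
\Phi(E+\psi\otimes\psi)
=\Phi(E)-\frac{\langle\psi,E^{-1}TE^{-1}\psi\rangle}{1+\langle\psi,E^{-1}\psi\rangle}
\le\Phi(E)-\Delta=\Phi(A).
\]

\noindent{\bf Step 2} (all nodes):
The operator $\frac m4(T+\lambda I)$ is good by the assumption on $m$. Applying Step~1
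to it $m$ times gives $\psi_j=\varphi(v_j)$ such that
$\frac m4(T+\lambda I)-\frac m2T+\sum_j\psi_j\otimes\psi_j$ is positive. That is,
\[
T\preceq D:=\lambda I+\frac4m\sum_{j=1}^m\psi_j\otimes\psi_j.
\]

\noindent{\bf Step 3} (the coefficients):
This is the usual passage from majorization to factorization \citep{Douglas66}.
Let $g=\int h\varphi\,\drm\Qcal$, $y=D^{-1}g$ and
$\beta_j=\frac4m\langle y,\psi_j\rangle$, so that $g-\sum_j\beta_j\psi_j=\lambda y$.
By the Cauchy--Schwarz inequality,
\[
\langle y,Dy\rangle=\int h\,\langle y,\varphi\rangle\,\drm\Qcal
\le\|h\|_{L_2(\Qcal)}\langle y,Ty\rangle^{1/2}
\le\|h\|_{L_2(\Qcal)}\langle y,Dy\rangle^{1/2}.
\]
Hence
$\lambda\|y\|^2+\frac m4\|\beta\|_2^2=\langle y,Dy\rangle\le\|h\|_{L_2(\Qcal)}^2$.
Both bounds follow, because $\|\beta\|_1\le\sqrt m\,\|\beta\|_2$.\qed

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

Let $B_0=D_x$ and $B_\ell=\bar RB_{\ell-1}+R_b+c_\eta$, so that $B_L=\Rinf$.
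We have $|\eta(y)|\le|y|+c_\eta$ and
$\|h^o_\ell(\tau,\cdot)\|_{L_1(\Qcal_\ell)}\le R\le\bar R$. By induction,
$\|a^{(\ell)}\|_{\max}$ and $|F^o_\ell|$ are at most $B_\ell-c_\eta$, while
$\|z^{(\ell)}\|_{\max}$ and $|\varphi_{\ell+1}|$ are at most $B_\ell$.

Passing from $\theta$ to $(1-\epsilon)\theta+\epsilon\theta'$ changes $W^{(\ell)}$ by at
most $2\epsilon\bar R$ and $b^{(\ell)}$ by at most $2\epsilon R_b$ in their norms.
Let $d_\ell$ be the resulting change of $a^{(\ell)}$ in $\|\cdot\|_{\max}$, with $d_0=0$.
Then $d_\ell\le\bar Rd_{\ell-1}+2\epsilon(\bar RB_{\ell-1}+R_b)$, and induction gives
$d_\ell\le2\epsilon\ell B_\ell$.\qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

For $\ell=2,\dots,L$, apply Proposition~\ref{prop:select} to
$w\mapsto\varphi_\ell(\cdot,w)$ and $\lambda_\ell$ to get nodes
$v^{(\ell)}_1,\dots,v^{(\ell)}_{m_\ell}$. Let $v^{(L+1)}_1=1$. Set
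$b^{(\ell)}_i=b^o_\ell(v^{(\ell+1)}_i)$ for all $\ell$, and
$W^{(1)}_{ij}=h^o_1(v^{(2)}_i,j)\Qcal_1(\{j\})$. For $\ell\ge2$, let the $i$-th row of
$W^{(\ell)}$ be the vector $\beta$ associated with $h=h^o_\ell(v^{(\ell+1)}_i,\cdot)$.
Every row has $\ell_1$-norm at most $2R\le\bar R$, so this defines $\theta^*\in\Theta$.

Let $e_\ell=\max_i\|a^{(\ell)}_i-F^o_\ell(\cdot,v^{(\ell+1)}_i)\|$. Then $e_1=0$.
For $\ell\ge2$, the triangle inequality and Assumption~\ref{as:2} give
\[
e_\ell\le\max_i\sum_j|W^{(\ell)}_{ij}|\,
\bigl\|z^{(\ell-1)}_j-\varphi_\ell(\cdot,v^{(\ell)}_j)\bigr\|+R\sqrt{\lambda_\ell}
\le\bar Re_{\ell-1}+R\sqrt{\lambda_\ell}.
\]
Therefore $\|f_{\theta^*}-f^o\|=e_L\le\hat\delta_{1,n}/2$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $B=\Rinf$, $V=\sigma^2+B^2$, $t=1/(8V)$ and $g_\theta=f_\theta-f^o$.
Since $|g_\theta|\le2B$, the claim is trivial for $n\le M$, and we assume $n>M$.
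The estimator $\hat\theta$ minimizes
\[
S(\theta)=\sum_{i=1}^n\bigl[\{Y_i-f_\theta(X_i)\}^2-\xi_i^2\bigr]
=\sum_{i=1}^n\bigl\{g_\theta(X_i)^2-2\xi_ig_\theta(X_i)\bigr\}.
\]

\noindent{\bf Step 1} (Markov's inequality):
Fix $\theta$ and let $g=g_\theta(X_1)$. Since $\xi_1$ is Gaussian,
\[
\Eb\bigl[e^{\pm t(g^2-2\xi_1g)}\mid X_1\bigr]=e^{(\pm1+2t\sigma^2)tg^2}.
\]
Both $2t\sigma^2$ and $tg^2$ are at most $1/2$. Using $e^{-y}\le1-y/2$ and $e^y\le1+2y$
on $[0,1]$, together with independence, we get
\begin{align*}
\Eb e^{-tS(\theta)}&\le(1-t\|g_\theta\|^2/4)^n\le e^{nt\,(-\|g_\theta\|^2/4)},\\
\Eb e^{tS(\theta)}&\le(1+3t\|g_\theta\|^2)^n\le e^{3nt\|g_\theta\|^2}.
\end{align*}
Also $\Eb e^{t\xi_1^2}=(1-2t\sigma^2)^{-1/2}\le e$. Let $\pi$ be the uniform
distribution on $\Theta$, and take $\theta^*$ from Theorem~\ref{thm:approx}. Then each of
\[
U_1=\int e^{nt\|g_\theta\|^2/4-tS(\theta)}\,\drm\pi(\theta),\quad
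U_2=e^{tS(\theta^*)-3nt\|g_{\theta^*}\|^2},\quad
U_3=e^{t\sum_i\xi_i^2-n}
\]
has mean at most $1$. Put $u=r+\log3$. By Markov's inequality, $U_1+U_2+U_3\le e^u$ with
probability at least $1-e^{-r}$. The rest of the argument is deterministic on this event.

\medskip\noindent{\bf Step 2} (shrinking the parameter set):
Let $\epsilon=M/(2Ln)$ and $K=(1-\epsilon)\hat\theta+\epsilon\Theta$. Convexity gives
$K\subset\Theta$, and so $\pi(K)=\epsilon^{\dim\Theta}\ge\epsilon^{2M}$. Because
$U_1\le e^u$, some $\theta\in K$ satisfies
\begin{equation}\label{eq:point}
nt\|g_\theta\|^2/4\le tS(\theta)+u+2M\log(1/\epsilon).
\end{equation}
By Lemma~\ref{lem:bound}, $\|g_\theta-g_{\hat\theta}\|_\infty\le BM/n$. Hence
$\|g_{\hat\theta}\|^2\le\|g_\theta\|^2+4B^2M/n$, and
\[
tS(\theta)-tS(\hat\theta)\le\frac{tBM}{n}\sum_{i=1}^n(4B+2|\xi_i|)
\le\frac{tM}{n}\sum_{i=1}^n(5B^2+\xi_i^2)\le2M+u,
\]
where the last step uses $5tB^2\le1$, $U_3\le e^u$ and $M<n$. Moreover, $U_2\le e^u$
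gives
\[
tS(\hat\theta)\le tS(\theta^*)\le3nt\|g_{\theta^*}\|^2+u.
\]
Combining these three bounds with \eqref{eq:point} yields
\[
\|g_{\hat\theta}\|^2\le12\|g_{\theta^*}\|^2
+\frac Vn\Bigl\{96u+64M\log\frac{2eLn}{M}+4M\Bigr\}.
\]
The first term is at most $3\hat\delta_{1,n}^2$, and the expression in braces is at most
$300\{M\log_+(Ln/M)+r\}$.\qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

\subsection{A counterexample with $\bar R<1$}

We construct networks with $O(m)$ parameters that fit every sign pattern on $m^2$ points.
For an integer $m\ge21$, let $k=m^2$, $\rho=4^{-m}$ and $c=\rho^{-3}$. Take $L=3$,
$\delta=1/2$, and
\[
(m_1,m_2,m_3)=(1,21,m+1),\quad\bar R=R_b=\rho,\quad D_x=\sigma=c,\quad n=(16m^4c)^2.
\]
Let $P_X$ be uniform on the points $x_j=cj/k$, $j=1,\dots,k$. Let all $h^o_\ell$ and
$b^o_\ell$ vanish. Then $f^o=0$ and each $T_\ell$ has rank at most one. Since
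$5\log64<21$, condition \eqref{eq:width} holds for all $\lambda_\ell>0$.

Split $\{1,\dots,k\}$ into $m$ blocks of size $m$. List as $s_1,\dots,s_J$ the vectors
with entries $\pm1$ on one block and $0$ elsewhere, where $J=m2^m\le1/(2\rho)$. Define
$\eta(y)=c+y$ for $y\ge0$, and
\[
\eta\Bigl(-\frac{q+j/(4k)}{\rho}\Bigr)=c+\frac{s_q(j)}{8k\rho}
\qquad(1\le q\le J,\ 1\le j\le k).
\]
These arguments and $0$ are at least $1/(4k\rho)$ apart. So linear interpolation,
continued by a constant on the left, makes $\eta$ $1$-Lipschitz.

Set all biases to zero, and use two first-layer units with outputs $\eta(\rho x)$ and
$\eta(0)$. A second-layer unit with weights $-\rho/4$ and $\rho/4-q\rho^2$ on them is
admissible, and its output at $x_j$ is $c+s_q(j)/(8k\rho)$. Take one such unit for each
block, with output weight $\rho/(2m)$. Give the last unit the constant output $c$ and
the output weight $-\rho/2$. This shows that $\Fcal$ contains every function on
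$\{x_1,\dots,x_k\}$ with values $\pm\alpha$, where $\alpha=1/(16m^3)=\sigma\sqrt{k/n}$.

Let $n_j$ be the number of observations at $x_j$, and let $\bar Y(x_j)$ be their mean
response. As $m\to\infty$ we have $k^2/n\to0$, so $\max_j|kn_j/n-1|\to0$ in probability
by Chebyshev's inequality. Given a design with all $n_j>0$, the variables
$\zeta_j=\sqrt{n_j}\,\bar Y(x_j)/\sigma$ are independent standard normal. The estimator
$\hat f$ is a point of $\Fcal$ nearest to $\bar Y$ in the empirical $L_2$-norm
$\|\cdot\|_n$. Therefore
\begin{align*}
\|\hat f\|_n/\alpha&\ge\bigl(\|\bar Y\|_n-\|\bar Y-\alpha\sign\bar Y\|_n\bigr)/\alpha\\
&=\Bigl\{\frac1k\sum_j\zeta_j^2\Bigr\}^{1/2}
-\Bigl\{\frac1k\sum_j\bigl(|\zeta_j|-\sqrt{kn_j/n}\bigr)^2\Bigr\}^{1/2}.
\end{align*}
The right side tends in probability to $1-(2-2\sqrt{2/\pi})^{1/2}>1/3$. Thus
$\|\hat f-f^o\|^2\ge\alpha^2/9=c^2m^2/(9n)$ with probability tending to one.

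Now take $r=4$, $\tilde r=2$, and $\lambda_\ell$ such that $n\hat\delta_{1,n}^2=44$.
We have $c\le\Rinf\le2c$, $\hat G\max\{\bar R,R_b\}\le13$, $M=O(m)$ and $\log n=O(m)$.
In particular, $n\hat\delta_{2,n}^2\le M\log_+(1+208m^4)$. So \eqref{eq:TH} would give
$\|\hat f-f^o\|^2=O(c^2m\log m/n)$ with probability at least $1-3e^{-4}$, which is
impossible for large $m$.\qed

\subsection{The bound with an arbitrary Lipschitz constant}

We keep the notation of Appendix~\ref{app:main} and may again assume $n>M$. This time we
shrink repeatedly and compare successive averages, in the manner of \citet{GRR70}. Let
\[
\epsilon=\min\Bigl\{1,\frac{\sqrt{VM/n}}{2G\max\{\bar R,R_b\}}\Bigr\},\qquad
\kappa=u+2M\log(2/\epsilon).
\]
Then $M\le\kappa\le r+6n\hat\delta_{2,n}^2$, where $\hat\delta_{2,n}$ is formed with $G$.
The sets $K_j=\hat\theta+2^{-j}\epsilon(\Theta-\hat\theta)$, $j\ge0$, are nested, and
$\pi(K_j)\ge(2^{-j}\epsilon)^{2M}$. Any two networks with parameters in $K_j$ differ by
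at most $2^{-j}\sqrt{VM/n}$.

Let $Z(\theta)=S(\theta)-n\|g_\theta\|^2$ and $d=\|f_\theta-f_{\theta'}\|_\infty$.
Hoeffding's lemma states that $\Eb e^{s(H-\Eb H)}\le e^{s^2b^2/2}$ whenever $|H|\le b$.
Integrating out the noise and applying this to $H=(g_\theta^2-g_{\theta'}^2)(X_i)$ with
$b=4Bd$ gives $\Eb e^{s\{Z(\theta)-Z(\theta')\}}\le e^{8s^2nVd^2}$ for all real $s$. Hence
\[
\Gamma(\theta,\theta')=\frac{\sqrt\kappa\,|Z(\theta)-Z(\theta')|}{d\sqrt{8nV}}
\qquad(\Gamma=0\text{ if }d=0)
\]
satisfies $\Eb e^\Gamma\le2e^\kappa$. In Step~1 of Appendix~\ref{app:main} we may
therefore replace $U_3$ by $\frac12e^{-\kappa}\iint e^\Gamma\,\drm\pi\,\drm\pi$.
We work on the resulting event.

By Jensen's inequality, the average of $\Gamma$ over $K_j\times K_{j+1}$ is at most
\[
\log\frac{2e^{\kappa+u}}{\pi(K_j)\pi(K_{j+1})}\le(2j+3)\kappa.
\]
If $Z_j$ denotes the average of $Z$ over $K_j$, it follows that
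$|Z_j-Z_{j+1}|\le3(2j+3)2^{-j}V\kappa$. By continuity $Z_j\to Z(\hat\theta)$, so
$|Z_0-Z(\hat\theta)|\le30V\kappa$. Jensen's inequality applied to $U_1$ on $K_0$ gives
\[
-Z_0\le\tfrac34n\max_{\theta\in K_0}\|g_\theta\|^2+8V\kappa
\le\tfrac78n\|g_{\hat\theta}\|^2+14V\kappa,
\]
because $\|g_\theta\|^2\le\frac76\|g_{\hat\theta}\|^2+7VM/n$ on $K_0$. Finally,
$U_2\le e^u$ gives $S(\hat\theta)\le3n\|g_{\theta^*}\|^2+8V\kappa$. Thus
\[
n\|g_{\hat\theta}\|^2=S(\hat\theta)-Z(\hat\theta)
\le3n\|g_{\theta^*}\|^2+\tfrac78n\|g_{\hat\theta}\|^2+52V\kappa.
\]
Hence $\|g_{\hat\theta}\|^2\le6\hat\delta_{1,n}^2+416V\kappa/n$, which implies
\eqref{eq:TH}.\qed

\end{document}
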